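# Boosting e-BH to the oracle level via budget transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional calibration enlarges the rejection set of the e-BH procedure while keeping false discovery rate (FDR) control under any dependence. However often it is iterated, the resulting procedure, e-BH-CC, has FDR at most $\pi_0\alpha$, where $\pi_0$ is the proportion of nulls. We remove this ceiling. Using the conditional null distributions, we move unspent error budget between hypotheses and obtain compound e-values whose rejection set contains that of e-BH-CC on every dataset. The FDR is at most $\alpha$ in finite samples, and this remains true when each conditional expectation is replaced by an average over finitely many resamples. Under a weak stability condition, the method approaches the power of the Benjamini–Hochberg procedure run at the oracle level $\alpha/\pi_0$. We also show that recent improvements of e-BH based on closure and averaging cannot reach this power, even under independence. The theory is applied to correlated Gaussian means and to outlier detection under covariate shift.

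## 1 Introduction

We consider testing null hypotheses $H_1,\dots,H_m$, of which those indexed by $\mathcal H_0$ are true. A rejection set $R$ is required to satisfy

$$\mathrm{FDR}[R]=\mathbb E[\mathrm{FDP}(R)]\le\alpha,\qquad \mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{|R|\vee1}.$$

The Benjamini–Hochberg (BH) procedure achieves this for independent p-values (Benjamini and Hochberg, 1995). The e-BH procedure achieves it for arbitrarily dependent e-values (Wang and Ramdas, 2022), but it tends to reject little.

Lee and Ren (2024) recover much of the lost power when each null hypothesis has a sufficient statistic. They turn e-values $\boldsymbol e$ into boosted e-values $\boldsymbol e^{\mathfrak b}$, and their main result has two parts: the boosted e-values are valid, and the e-BH rejection sets satisfy $\mathcal R(\boldsymbol e^{\mathfrak b})\supseteq\mathcal R(\boldsymbol e)$. The procedure is called e-BH-CC.

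Each hypothesis in e-BH-CC has a budget of $\alpha/m$, and the budgets of the nonnulls are wasted. The usual remedy is to estimate the null proportion. Its finite-sample guarantees rely on independence or similar structure, and it can lose discoveries that the original procedure made. We ask whether the wasted budget can be recovered with neither drawback.

### 1.1 A preview of our contribution

We propose e-BH with budget transfer (e-BH-BT), which maps $\boldsymbol e^{\mathfrak b}$ to a new vector $\boldsymbol e^\dagger$.

1. **Validity and containment.** Under any dependence, $\mathrm{FDR}[\mathcal R(\boldsymbol e^\dagger)]\le\alpha$ and $\mathcal R(\boldsymbol e^\dagger)\supseteq\mathcal R(\boldsymbol e^{\mathfrak b})\supseteq\mathcal R(\boldsymbol e)$ (Theorems 1 and 2).
2. **Oracle power.** Under a stability condition, the limiting rejection threshold tends to that of BH at level $\alpha/\pi_0$ as the number of rounds grows, and the limiting FDR tends to $\alpha$ (Theorem 3). A variant covers inputs that leave no budget unspent (Theorem 4).
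3. **Separation from closure methods.** Every closure procedure whose local e-values are averages of individual e-values stops strictly short of that threshold (Proposition 2).
4. **No Monte-Carlo penalty.** The FDR bound is $\alpha$ for any number of resamples (Proposition 3). The implementation of Lee and Ren has the bound $\alpha+\alpha_0$ for a tolerance $\alpha_0>0$.

Table 1 shows the size of the gain in one example.

| Procedure | Limiting power |
|---|---|
| e-BH and one-round e-BH-CC | $0$ |
| e-BH on any individual e-values, including multi-round e-BH-CC | at most $0.36$ |
| Any averaged closure (Section 3.3) | at most $0.39$ |
| e-BH-BT | $0.54$ |
| BH at level $\alpha/\pi_0$ | $0.54$ |

**Table 1.** Independent one-sided $z$-tests with $\pi_0=1/2$, nonnull mean $2$, likelihood ratio e-values and $\alpha=0.05$. The entries are rounded evaluations of the limits proved below. The two upper bounds concern procedures that asymptotically threshold the p-values.

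**Organization of the paper.** Section 2 reviews conditional calibration and related work. Section 3 presents the method and its guarantees. Sections 4 and 5 treat two examples, and Section 6 discusses limitations. The proofs are in Appendix A.

## 2 Background

### 2.1 E-values and the e-BH procedure

A statistic $e_j\ge0$ is an *e-value* if $\mathbb E[e_j]\le1$ under $H_j$. Nonnegative statistics $e_1,\dots,e_m$ are *compound e-values* if $\sum_{j\in\mathcal H_0}\mathbb E[e_j]\le m$. For $R\subseteq[m]$, define

$$a_j(R)=\frac{m\,\mathbf 1\{j\in R\}}{\alpha(|R|\vee1)},\qquad\text{so that}\qquad \mathrm{FDP}(R)=\frac\alpha m\sum_{j\in\mathcal H_0}a_j(R).\tag{1}$$

The sets $R$ with $\boldsymbol e\ge\boldsymbol a(R)$ coordinatewise are closed under unions. The e-BH set $\mathcal R(\boldsymbol e)$ is the largest of them. By (1), it controls the FDR whenever $\boldsymbol e$ is compound.

### 2.2 Conditional calibration

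Let $X$ denote the data. We assume that for each $j$ there is a statistic $S_j$ such that the law of $X$ given $S_j$ is known under $H_j$. We write this law as a kernel $Q_j(x,\cdot)$, which depends on $x$ only through $S_j(x)$ and is concentrated on $\{S_j=S_j(x)\}$. For a statistic $g$, let $Q_jg$ be its integral against this kernel. Thus $Q_jg=\mathbb E[g\mid S_j]$ for $j\in\mathcal H_0$.

One round of e-BH-CC only needs to resample the e-values. We resample the data, as Lee and Ren do in their multi-round procedure and in all three of their examples.

With $\tau_j=m/(\alpha|\mathcal R(\boldsymbol e)\cup\{j\}|)$, their boosted e-values can be written as

$$e_j^{\mathfrak b}=\tau_j\mathbf 1\{e_j>0,\ \phi_j(\tau_j/e_j)\le0\},\qquad \phi_j(c)=Q_j\big[\tau_j\mathbf 1\{ce_j\ge\tau_j\}-e_j\big].\tag{2}$$

The function $\phi_j$ is nondecreasing and $\phi_j(1)\le0$. As they show, this gives $Q_je_j^{\mathfrak b}\le Q_je_j$ and $\boldsymbol e^{\mathfrak b}\ge\boldsymbol a(\mathcal R(\boldsymbol e))$. The form of $\tau_j$ then implies that $\mathcal R(\boldsymbol e^{\mathfrak b})$ is the support of $\boldsymbol e^{\mathfrak b}$.

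**Earlier work on the unused budget.** Storey, Taylor and Siegmund (2004) adapt BH to the null proportion under independence. Ignatiadis, Wang and Ramdas (2026) interpret such estimators as compound e-values. Fithian and Lei (2022), who introduced conditional calibration, note in their Section 7.2 that budgets may depend on $S_j$. Luo, Fithian and Lei (2022) use data-dependent budgets derived from knockoffs.

The closest work aims at uniform improvements. The e-closure principle of Xu et al. (2025) yields closed e-BH, and Goeman (2026) uses it to improve BH. Ramdas (2026) *anchors* a procedure by adding an auxiliary e-value, weighted by $1-|S|/m$, to its local e-value for each candidate null set $S$. This applies to conditionally calibrated procedures as well. Bai and Ramdas (2026) place anchoring and e-BH-CC in a common framework. We compare with these methods in Section 3.3.

Our bookkeeping extends the *donation* idea of Xu, Fischer and Ramdas (2026), in which a hypothesis may pass on up to $e_j\wedge1$ of its realized e-value. Most boosted e-values are zero and have nothing to donate. We let a hypothesis give up the conditional expectation of its surplus instead, and we repeat the operation so that the gains compound.

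## 3 Boosting e-BH via budget transfer

The input is a vector $\boldsymbol e^\circ$ of e-values with rejection set $A=\mathcal R(\boldsymbol e^\circ)$. The default is $\boldsymbol e^\circ=\boldsymbol e^{\mathfrak b}$, but the output of multi-round e-BH-CC serves equally well. We assume $e_j^\circ\le m/\alpha$, since truncating there does not change $A$. We also fix statistics $p_j\in[0,1]$ that tend to be small for nonnulls. They are p-values in our examples, although validity does not require this.

One cannot simply raise every conditional budget. If $Q_je_j\ge1$ for all $j$ and $\boldsymbol e$ is compound, then $Q_je_j=1$ almost surely under the global null, and hence under every equivalent law. Budgets must sometimes fall, and they must never fall below what is needed to keep $A$.

We therefore track a *surplus* $s_j\ge0$ and a *share* $w_j\ge0$ satisfying

$$\sum_{j=1}^m w_j=m\quad\text{always},\qquad \mathbb E[a_j(A)+s_j]\le\mathbb E[w_j]\quad\text{for }j\in\mathcal H_0.\tag{3}$$

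Then $\boldsymbol a(A)+\boldsymbol s$ is compound and its rejection set contains $A$. Initially $s_j=e_j^\circ-a_j(A)$ and $w_j=1$. In what follows, every quantity inside $Q_j$ is recomputed from the resampled data.

**Transfer round.** Each hypothesis cancels as much of its share as its expected surplus can pay for. The released shares are pooled and handed out in favor of large p-values. For a parameter $\gamma>0$, let

$$\beta_j=1\wedge\frac{Q_js_j}{Q_jw_j},\qquad d_j=\frac{\exp(\gamma p_j)}{\sum_k\exp(\gamma p_k)}\sum_k\beta_kw_k,$$

with $\beta_j=1$ if $Q_jw_j=0$. Update simultaneously

$$s_j\leftarrow(Q_js_j-Q_jw_j)_++d_j,\qquad w_j\leftarrow(1-\beta_j)w_j+d_j.\tag{4}$$

When there are many signals, a p-value resampled under its null is typically larger than the observed ones. Hence $Q_jd_j$ exceeds the average amount released, and the next round starts with a larger expected surplus.

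**Calibration round.** This step spends the surplus. It is the retained update of Lee and Ren (2024, Appendix E), with the ordering given by $p_j$ and a floor $\kappa m$ on the anticipated number of rejections. Given $\boldsymbol e\ge\boldsymbol a(R)$, let

$$h_j=\frac{m\,\mathbf 1\{j\notin R\}}{\alpha\max\{|R|+1,\kappa m\}},\qquad I_j=\Big\{t\in[0,1]:Q_j\big[h_j\mathbf 1\{p_j\le t\}\big]\le Q_j\big[e_j-a_j(R)\big]\Big\},$$

and update

$$e_j\leftarrow a_j(R)+h_j\mathbf 1\{p_j\in I_j\},\qquad\text{then}\qquad R\leftarrow\mathcal R(\boldsymbol e).\tag{5}$$

> **Algorithm 1: e-BH-BT**
>
> *Input:* $\boldsymbol e^\circ$; statistics $p_j$; kernels $Q_j$; level $\alpha$; parameters $\gamma>0$, $\kappa\in[0,1]$ and $K,L\ge1$.
>
> 1. Set $A=\mathcal R(\boldsymbol e^\circ)$, $\boldsymbol s=\boldsymbol e^\circ-\boldsymbol a(A)$ and $w_j=1$ for all $j$.
> 2. Apply (4) $K$ times.
> 3. Set $\boldsymbol e=\boldsymbol a(A)+\boldsymbol s$ and $R=A$.
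> 4. Apply (5) $L$ times, and call the final vector $\boldsymbol e^\dagger$.
>
> *Output:* $\mathcal R(\boldsymbol e^\dagger)$.

The algorithm is a deterministic function of the data. The next two theorems place no restriction on the dependence or on the parameters.

**Theorem 1.** *If $e_1^\circ,\dots,e_m^\circ$ are e-values, then $e^\dagger_1,\dots,e^\dagger_m$ are compound e-values. Consequently $\mathrm{FDR}[\mathcal R(\boldsymbol e^\dagger)]\le\alpha$.*

The main point is that $d_j$, the only term of (4) that involves the other hypotheses, cancels from $s_j-w_j$.

**Theorem 2.** *On every dataset, $\mathcal R(\boldsymbol e^\dagger)\supseteq\mathcal R(\boldsymbol e^\circ)$. In particular, with $\boldsymbol e^\circ=\boldsymbol e^{\mathfrak b}$, e-BH-BT makes every discovery of e-BH-CC.*

Both theorems are proved in Appendix A.1.

### 3.1 Reaching the oracle level

We now let $m\to\infty$. Because the rounds are nested, we need to describe the data after a few resampling steps. Let $J_1,J_2,\dots$ be independent uniform indices in $[m]$, independent of $X$. Put $X_0=X$ and draw $X_{i+1}\sim Q_{J_{i+1}}(X_i,\cdot)$.

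**Assumption 1.** There is a distribution function $F$ on $[0,1]$ whose density $f$ is continuous and strictly decreasing on $(0,1]$, with $f(1)=\pi_0\in(\alpha,1)$. For every fixed $i\ge0$ and $t\in[0,1]$, the following limits hold in probability:

- (a) $m^{-1}\sum_j\mathbf 1\{p_j(X_i)\le t\}\to F(t)$;
- (b) $Q_J(X_i,\{p_J\le t\})\to t$, where $J=J_{i+1}$;
- (c) $m^{-1}\sum_{j\in\mathcal H_0}\mathbf 1\{p_j(X)\le t\}\to\pi_0t$.

Finally, $t^*=\max\{t\in[0,1]:\pi_0t\le\alpha F(t)\}$ is positive.

Condition (a) says that the empirical distribution of the p-values converges, and that finitely many resampling steps do not change the limit. No rate is required. The number $t^*$ is the limiting threshold of BH at level $\alpha/\pi_0$. Any larger threshold has a limiting FDP above $\alpha$.

**Definition 1.** Let $g=(g_j)$ be a family of nonnegative statistics, and write $J=J_{i+1}$.

- For a function $\varphi$ with finitely many discontinuities, we write $g\rightsquigarrow\varphi$ if, for each $i$, $g_J(x)-\varphi(p_J(x))\to0$ in probability at both $x=X_i$ and $x=X_{i+1}$.
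- A set $R$ has *limiting threshold* $t$ if $\mathbf 1\{j\in R\}\rightsquigarrow\mathbf 1\{p\le t\}$. It then differs from $\{j:p_j\le t\}$ in $o_P(m)$ indices.
- The family $g$ is *uniformly integrable* (UI) if, for each $i$ and $\delta>0$, some $M$ satisfies $\limsup_m\mathbb P\{Q_J[(g_J-M)_+](X_i)>\delta\}\le\delta$.

We call the input *regular* if $Q_je_j^\circ\rightsquigarrow1$, the family $\boldsymbol a(A)$ is UI, and $A$ has a limiting threshold $t_0$. Its *load* is $\nu=t_0/(\alpha F(t_0))$, with $\nu=0$ if $t_0=0$. The load is the limiting fraction of the budget $\alpha/m$ that $A$ uses, so $\nu\le1$.

**Theorem 3.** *Suppose Assumption 1 holds and the input is regular with $\nu<1$. Run Algorithm 1 with $K=L=N$, $\gamma=\log N$ and $\kappa=1/N$. For every sufficiently large fixed $N$, the set $\mathcal R(\boldsymbol e^\dagger)$ has a limiting threshold $t^{(N)}$. Moreover,*

$$\lim_{N\to\infty}t^{(N)}=t^*,\qquad \lim_{N\to\infty}\lim_{m\to\infty}\mathrm{FDR}[\mathcal R(\boldsymbol e^\dagger)]=\alpha.$$

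The tuning does not depend on $F$ or $\pi_0$. The proof, in Appendix A.3, shows that the part of the shares still spread evenly after $K$ rounds is at most $\nu^K$.

The next proposition verifies the conditions for e-BH-CC when e-BH has nonvanishing power. Section 4 also covers a regime in which both have power tending to zero.

**Proposition 1.** *Suppose Assumption 1 holds, $p_j>0$, and $Q_j(x,\{p_j\le t\})\le t$ for all $x,t$. Let $e_j=\eta(p_j)$, where $\eta:(0,1]\to[0,\infty)$ is continuous and strictly decreasing with integral one. Assume that $\sup_t\eta(t)F(t)>1/\alpha$ and that $1/\alpha$ is not a local maximum value of $\eta F$. Let $t_e=\max\{t:\eta(t)F(t)\ge1/\alpha\}$. Then $\boldsymbol e^{\mathfrak b}$ is regular, with*

$$t_0=\alpha F(t_e),\qquad \nu=F(t_e)/F(t_0)<1.$$

### 3.2 Inputs without a surplus

An input with $\nu=1$ already matches BH at level $\alpha$, and it leaves nothing with which to start the transfers. We can borrow a small surplus, provided that we check afterwards that it has grown enough.

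Fix $\varepsilon\in(0,1)$ and modify Algorithm 1 in two places. In Step 1, start from

$$s_j=e_j^\circ-a_j(A)+\varepsilon^2,\qquad w_j=1-\varepsilon.\tag{6}$$

In Step 4, multiply every $h_j$ by the indicator of

$$G=\Big\{A\ne\varnothing,\ \text{ and }\ \sum_{j\in S}s_j\ge\frac{2\varepsilon m^2}{\alpha|A|}\ \text{ whenever }|S|>(1-\varepsilon)m\Big\},$$

where $\boldsymbol s$ is the surplus after Step 2. Sorting $\boldsymbol s$ suffices to check $G$.

**Theorem 4.** *For any input e-values and any dependence, the modified algorithm returns a superset of $A$ with FDR at most $\alpha$. If Assumption 1 holds and the input is regular with $\nu\in(0,1]$, then the conclusion of Theorem 3 holds for $\varepsilon=N^{-2}$, $K=N^5$, $L=N$, $\gamma=\log N$ and $\kappa=1/N$.*

The proof, in Appendix A.5, uses the fact that enlarging a nonempty rejection set costs little when nearly all hypotheses are null. This observation also underlies Solari and Goeman (2017) and Ramdas (2026).

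### 3.3 Comparison with closure methods

**Definition 2.** A procedure $R$ is an *averaged closure* if there are e-values $e_{j,k}$ for $H_j$, indexed by $j,k\in[m]$, such that

$$\frac{|R\cap S|}{|R|\vee1}\le\frac\alpha{|S|}\sum_{j\in S}e_{j,|S|}\qquad\text{for all nonempty }S\subseteq[m].\tag{7}$$

Each $e_{j,k}$ may depend on the whole dataset. The class contains e-BH and closed e-BH applied to any individual e-values, and so every round of e-BH-CC. It also contains the anchored procedures whose auxiliary e-value is a mean $|S|^{-1}\sum_{j\in S}x_j$ of e-values: take $e_{j,k}=\frac km a_j(A)+(1-\frac km)x_j$. It does not cover anchoring with arbitrary auxiliary e-values. Ramdas (2026) also notes limitations of averaged scores.

**Proposition 2.** *Let the pairs $(\mathbf 1\{j\in\mathcal H_0\},p_j)$ be i.i.d., with uniform null p-values and with $F$ as in Assumption 1, and let the data be the p-values. Suppose that an averaged closure rejects all but $o_P(m)$ of the indices with $p_j\le t$, where $t\in(0,1)$. Then*

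$$\{1-F(t)+tf(t)\}\,t\le\alpha F(t).\tag{8}$$

*The solutions of (8) are bounded above by a number strictly smaller than $t^*$.*

Thus, in this model and under the conditions of Theorem 3, e-BH-BT with large $N$ rejects a positive fraction of hypotheses that any given averaged closure misses, with probability not tending to zero. If that closure has a limiting threshold, its limiting power is strictly lower.

### 3.4 Implementing e-BH-BT

Fix $B\ge1$. In each round and for each $j$, draw $B$ independent datasets from $Q_j(X,\cdot)$, and rerun the earlier steps on each with fresh randomness. Replace $Q_jg$ by

$$\widehat Q_jg=\frac{g^{(0)}+g^{(1)}+\dots+g^{(B)}}{B+1}.\tag{9}$$

Here $g^{(0)}$ is the value already computed for the observed data, and $g^{(1)},\dots,g^{(B)}$ are the values for the resamples. The same resamples are used for every $g$ in that round.

Including the observed value is the classical device behind exact Monte-Carlo tests (Dwass, 1957). Koning (2023) gives a version for e-values.

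**Proposition 3.**

*(a) For every $B\ge1$, Theorems 1 and 2 and the first assertion of Theorem 4 hold with $\widehat Q_j$ in place of $Q_j$. The same replacement in (2) gives valid e-values whose rejection set contains $\mathcal R(\boldsymbol e)$.*

*(b) Suppose the conditions of Proposition 1 hold and $B\to\infty$ with $m$, at any rate. If (9) is used in both (2) and Algorithm 1, then the conclusion of Theorem 3 holds.*

## 4 Example: Gaussian mean testing

Let $Z\sim\mathcal N_m(\mu,\Sigma)$, where $\Sigma$ is known and has unit diagonal, and let $H_j:\mu_j=0$. Following Fithian and Lei (2022), take $S_j=Z_{-j}-\Sigma_{-j,j}Z_j$. The kernel $Q_j$ moves $z$ to

$$z+\Sigma_{\cdot j}(Y-z_j),\qquad Y\sim\mathcal N(0,1).\tag{10}$$

We use $p_j=\bar\Phi(Z_j)$, where $\bar\Phi$ is the normal survival function, and $e_j=\exp(\zeta Z_j-\zeta^2/2)$ for a fixed $\zeta>0$. Theorems 1 and 2 apply for all $\mu$ and $\Sigma$.

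**Corollary 1.** *Suppose that $\|\Sigma\|_{\mathrm{op}}$ is bounded, that every nonnull mean equals $\Delta>0$, and that $|\mathcal H_0|/m\to\pi_0\in(0,1)$. For all $\alpha\in(0,\pi_0)$ outside a countable set, e-BH-BT with input $\boldsymbol e^{\mathfrak b}$ satisfies the conclusion of Theorem 3.*

The correlations may have any signs, $\Delta$ may be arbitrarily small, and $\zeta$ need not equal $\Delta$.

Few rounds can already give most of the gain. In the setting of Table 1 the load is zero. The recursions of Appendix A.3 then give a limiting power of about $0.50$ for $K=L=1$, $\gamma=5$ and the favorable choice $\kappa=1/4$.

## 5 Example: conformalized outlier detection

We observe $n$ i.i.d. calibration units and $m$ independent test units, with scores $V_1,\dots,V_{n+m}$. Under $H_j$, test unit $j$ follows an inlier law whose likelihood ratio against the calibration law is known. Let $W_i$ be this ratio at unit $i$. The weighted conformal p-values (Jin and Candès, 2023) are

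$$p_j=\frac{W_{n+j}+\sum_{i\le n}W_i\mathbf 1\{V_i\ge V_{n+j}\}}{W_{n+j}+\sum_{i\le n}W_i}.$$

As in Lee and Ren (2024), $Q_j$ pools test unit $j$ with the calibration units. It redraws the test unit from the pool with probability proportional to weight, and uses the rest, in random order, for calibration. Theorems 1 and 2 apply to any e-values in this model, including their weighted conformal e-values. For power we consider $e_j=\eta(p_j)$.

**Corollary 2.** *Let $n\to\infty$ and $|\mathcal H_0|/m\to\pi_0\in(\alpha,1)$. Suppose the scores are continuous and the weights are bounded above and away from zero. Let $T$ be the survival function of an inlier score. Suppose that for outliers $T(V)$ has a continuous, strictly decreasing density $f_1$ on $(0,1]$ with $f_1(1)=0$, and put $f=\pi_0+(1-\pi_0)f_1$. If $\eta$ and $F$ are as in Proposition 1, then e-BH-BT with input $\boldsymbol e^{\mathfrak b}$ satisfies the conclusion of Theorem 3.*

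## 6 Discussion

The conditional distributions that let e-BH-CC spend each hypothesis's budget also make it possible to reclaim the budget of the nonnulls. This costs no discoveries and requires no assumption on the dependence for validity.

The main limitation is computational. As with multi-round e-BH-CC, the expectations are nested, and a direct implementation evaluates the input $(1+mB)^{K+L}$ times. We have not studied shortcuts or finite-sample power numerically.

Three further limits deserve mention. Our benchmark is the best common p-value threshold, and a method that uses the correlations to build better statistics may exceed it. The comparison with closed and anchored procedures is asymptotic, whereas containment of e-BH-CC holds on every dataset. Finally, the transfer rounds need individually valid inputs, so they do not apply as stated to compound inputs such as knockoff e-values.

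## References

Bai, T. and Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 57.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.*, 28.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 50.

Goeman, J. (2026). A uniform improvement of the Benjamini–Hochberg procedure via e-closure. arXiv:2606.01854.

Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

Jin, Y. and Candès, E. J. (2023). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

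Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

Solari, A. and Goeman, J. (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. *Biometrical Journal*, 59.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B*, 66.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B*, 84.

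Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

## Appendix A: Technical proofs

### A.1 Proof of Theorems 1 and 2

For fixed $m$, all quantities in Algorithm 1 are bounded and nonnegative. Primes denote values after a round.

*Transfer rounds.* Since $\sum_jd_j=\sum_j\beta_jw_j$, the update (4) preserves $\sum_jw_j$. Since $\beta_jQ_jw_j=\min\{Q_js_j,Q_jw_j\}$,

$$s_j'-w_j'=Q_js_j-\beta_jQ_jw_j-(1-\beta_j)w_j.$$

The factor $\beta_j$ is a function of $S_j$. For $j\in\mathcal H_0$, it follows that

$$\mathbb E[s_j'-w_j'\mid S_j]=Q_js_j-Q_jw_j,\qquad\text{so}\qquad\mathbb E[s_j'-w_j']=\mathbb E[s_j-w_j].\tag{11}$$

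Initially $\mathbb E[a_j(A)+s_j-w_j]=\mathbb E[e_j^\circ]-1\le0$. Hence (3) holds after every transfer round.

*Calibration rounds.* The set $I_j$ is determined by $S_j$. It is either empty or an increasing union of intervals $[0,t]$ with $t\in I_j$. By monotone convergence,

$$Q_j[h_j\mathbf 1\{p_j\in I_j\}]\le Q_j[e_j-a_j(R)].$$

This also holds for empty $I_j$, because the right side is nonnegative. Thus $\mathbb E[e_j']\le\mathbb E[e_j]$ for $j\in\mathcal H_0$. With $\boldsymbol s,\boldsymbol w$ taken at the end of Step 2,

$$\sum_{j\in\mathcal H_0}\mathbb E[e_j^\dagger]\le\sum_{j\in\mathcal H_0}\mathbb E[a_j(A)+s_j]\le\mathbb E\sum_{j\in\mathcal H_0}w_j\le m.$$

This proves Theorem 1. Each calibration round gives $\boldsymbol e'\ge\boldsymbol a(R)$, so $\mathcal R(\boldsymbol e')\supseteq R$. The first round starts from $R=A$, which proves Theorem 2. ∎

### A.2 Rules for limits

Bounded families are UI. The UI property is preserved by sums, by constant multiples and by passing to smaller families. If each $g_j$ is a function of $S_j$ and $g$ has a constant limit, then $g$ is UI.

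**Lemma A.1.** *Suppose Assumption 1 holds and $g\rightsquigarrow\varphi$, with $\varphi$ integrable on $[0,1]$.*

1. *If $g'\rightsquigarrow\varphi'$ and $\Psi$ is continuous at $(\varphi(p),\varphi'(p))$ for all but finitely many $p$, then $\Psi(g,g')\rightsquigarrow\Psi(\varphi,\varphi')$.*
2. *If $g$ and $\varphi$ are uniformly bounded, then $m^{-1}\sum_kg_k\rightsquigarrow\int\varphi\,dF$.*
3. *If $g$ is UI, then $Q_jg_j\rightsquigarrow\int_0^1\varphi$.*
4. *If $Q_jg_j\le\int_0^1\varphi$ everywhere, then $g$ is UI.*

*Proof.* By Assumption 1(a) and (b), $p_J(X_i)$ converges in law to $F$ and $p_J(X_{i+1})$ to the uniform law. Neither limit has atoms, so part 1 follows from the continuous mapping theorem.

For part 2, $J$ is independent of $X_i$, so

$$\mathbb E\Big[m^{-1}\sum_k|g_k-\varphi(p_k)|(X_i)\Big]=\mathbb E\big[|g_J-\varphi(p_J)|(X_i)\big]\to0.$$

Assumption 1(a) then gives the claim at every $X_i$.

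For parts 3 and 4, fix $M$ and put $D_j=|g_j\wedge M-\varphi(p_j)\wedge M|$. Then $\mathbb E[Q_JD_J(X_i)]=\mathbb E[D_J(X_{i+1})]\to0$. Together with Assumption 1(b), this gives

$$Q_J[g_J\wedge M](X_i)\to\int_0^1(\varphi\wedge M)\quad\text{in probability}.$$

The left side has the same value at $X_{i+1}$. Letting $M\to\infty$ proves part 3. Under the hypothesis of part 4, subtraction gives $Q_J[(g_J-M)_+]\le\int_0^1(\varphi-M)_++o_P(1)$, which proves part 4. ∎

In particular, if $R$ has limiting threshold $t$, then $|R|/m\rightsquigarrow F(t)$ and

$$\boldsymbol a(R)\rightsquigarrow\frac{\mathbf 1\{p\le t\}}{\alpha F(t)}.\tag{12}$$

For $t=0$ the right side is read as $0$. The claim still holds, because $a_j(R)$ vanishes outside $R$.

### A.3 Proof of Theorem 3

For use in Theorem 4, we treat the initialization (6) with $\varepsilon\ge0$. Theorem 3 is the case $\varepsilon=0$. Put $\bar\nu=(\nu-\varepsilon-\varepsilon^2)/(1-\varepsilon)$, and suppose $\bar\nu\in[0,1)$. Define

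$$v(p)=\frac{\exp(\gamma p)}{\int\exp(\gamma x)\,dF(x)},\qquad b=\int_0^1v.$$

Since $f$ is decreasing, Chebyshev's integral inequality gives $b\ge1$. As $\gamma\to\infty$, the exponential weight concentrates at $1$, so $b\to1/f(1)=1/\pi_0$.

*Step 1: transfer rounds.* Set $\theta_0=1$, $b_k=\theta_k+(1-\theta_k)b$ and $\theta_{k+1}=\theta_k\bar\nu/b_k$. Then $b_k\ge1$ and $\theta_k\le\bar\nu^k$. We claim that after $k$ rounds,

$$\boldsymbol w\rightsquigarrow(1-\varepsilon)\{\theta_k+(1-\theta_k)v\},\qquad Q_js_j\rightsquigarrow(1-\varepsilon)(b_k-\bar\nu).\tag{13}$$

By regularity, (12) and Lemma A.1(3), $Q_ja_j(A)\rightsquigarrow\nu$. So initially $Q_js_j\rightsquigarrow1-\nu+\varepsilon^2=(1-\varepsilon)(1-\bar\nu)$, and (13) holds for $k=0$.

Suppose (13) holds for $k$. We always have $d_j\le\exp(\gamma)$, so $w_j\le1+k\exp(\gamma)$. Lemma A.1 now gives, in turn,

$$Q_jw_j\rightsquigarrow(1-\varepsilon)b_k,\qquad \beta_j\rightsquigarrow1-\frac{\bar\nu}{b_k},\qquad d_j\rightsquigarrow(1-\varepsilon)\Big(1-\frac{\bar\nu}{b_k}\Big)v.$$

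Substituting these limits in (4) proves the first half of (13) for $k+1$.

Next, $(Q_js_j-Q_jw_j)_+\rightsquigarrow0$, so $\boldsymbol s'$ has the same limit as $\boldsymbol d$. It is UI because $s_j'\le Q_js_j+\exp(\gamma)$. Therefore $Q_js_j'\rightsquigarrow(1-\varepsilon)(1-\bar\nu/b_k)b$. The identity $b_{k+1}=\bar\nu+(1-\bar\nu/b_k)b$ completes the induction.

After $K\ge1$ rounds, the family $\boldsymbol e=\boldsymbol a(A)+\boldsymbol s$ is thus UI, and

$$Q_je_j\rightsquigarrow\Lambda:=(1-\varepsilon)b_K+\varepsilon+\varepsilon^2\ge1.$$

With the stated tuning, $\theta_K\to0$ and $\Lambda\to1/\pi_0$ as $N\to\infty$.

*Step 2: calibration rounds.* The ratio $F(t)/t$ is continuous and strictly decreasing, and $t^*\in(0,1)$. So for large $N$, the equation $t=\alpha\Lambda F(t)$ has a unique positive root $t_\Lambda<1$, and $t_\Lambda\to t^*$. Take $N$ large enough that $\Lambda>1$, that $\alpha\Lambda\kappa<t_\Lambda$, and that $F(t_0)\ge\kappa$ if $t_0>0$. Since $\nu<\Lambda$, we have $t_0<t_\Lambda$.

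Suppose a round starts with $\boldsymbol e$ UI, with $Q_je_j\rightsquigarrow\Lambda$, and with $R$ having a limiting threshold $t<t_\Lambda$ such that $t=0$ or $F(t)\ge\kappa$. Put

$$\rho=F(t)\vee\kappa,\qquad t'=\alpha\Lambda\rho.$$

In both cases $t<t'<t_\Lambda$. Consequently $F(t')>t'/(\alpha\Lambda)=\rho$.

The family $\boldsymbol a(R)\le\boldsymbol e$ is UI. The family $\boldsymbol h$ is bounded by $1/(\alpha\kappa)$, and $\boldsymbol h\rightsquigarrow\mathbf 1\{p>t\}/(\alpha\rho)$. Hence, for each fixed $x\in[0,1]$,

$$Q_j[e_j-a_j(R)]\rightsquigarrow\frac{t'-t}{\alpha\rho},\qquad Q_j[h_j\mathbf 1\{p_j\le x\}]\rightsquigarrow\frac{(x-t)_+}{\alpha\rho}.$$

Taking $x$ on either side of $t'$ shows that $\sup I_j\rightsquigarrow t'$. So $\boldsymbol e'\rightsquigarrow\mathbf 1\{p\le t'\}/(\alpha\rho)$. This family is UI because $e_j'\le e_j+1/(\alpha\kappa)$, and therefore $Q_je_j'\rightsquigarrow\Lambda$.

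Every nonzero entry of $\boldsymbol e'$ is at least $m/(\alpha\max\{|R|+1,\kappa m\})$. Since $F(t')>\rho$, the support of $\boldsymbol e'$ has at least $\max\{|R|+1,\kappa m\}$ elements with probability tending to one at each $X_i$. On that event, e-BH rejects exactly this support. So $R'$ has limiting threshold $t'$, and the hypotheses hold for the next round.

*Step 3: conclusion.* The thresholds follow $t_{l+1}=\alpha\Lambda(F(t_l)\vee\kappa)$. They increase, stay below $t_\Lambda$, and satisfy $t_1\ge\alpha/N$.

Fix $x\in(0,t^*)$. By concavity of $F$, there is $q>1$ such that $\alpha\Lambda F(t)\ge qt$ for all $t\le x$ and all large $N$. Thus

$$\min\{x,\ q^{N-1}\alpha/N\}\le t^{(N)}\le t_\Lambda,$$

which gives $t^{(N)}\to t^*$. By Assumption 1(a) and (c), the FDP converges in probability to $\pi_0t^{(N)}/F(t^{(N)})$. It is bounded, so the FDR has the same limit. This limit tends to $\alpha$ as $N\to\infty$. ∎

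### A.4 Proof of Proposition 1

We have $t_e<1$ because $\eta(1)<1$. Let $\widehat F$ be the empirical distribution function of the p-values at $X_i$. It converges to $F$ uniformly in probability.

The e-BH procedure rejects all p-values up to the largest one, $x$, that satisfies $\eta(x)\widehat F(x)\ge1/\alpha$. On $[t,1]$ with $t>t_e$, the function $\eta$ is bounded and $\eta F$ has a maximum below $1/\alpha$. Since $t_e$ is not a local maximizer, $\eta F>1/\alpha$ at points arbitrarily close to $t_e$ from the left. So $\mathcal R(\boldsymbol e)$ has limiting threshold $t_e$, and

$$\tau_j\rightsquigarrow\frac1{\alpha F(t_e)}=\eta(t_e)=\frac1{t_0}.$$

Superuniformity gives $Q_je_j\le1$, so $\boldsymbol e$ is UI by Lemma A.1(4). For fixed $c$, the family $\tau_j\mathbf 1\{ce_j\ge\tau_j\}\le ce_j$ is UI as well. By Lemma A.1(3), $\phi_j(c)$ converges to

$$\frac{\operatorname{Leb}\{p:c\,\eta(p)\ge\eta(t_e)\}}{t_0}-1.$$

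This limit is negative for $c<\eta(t_e)/\eta(t_0)$ and positive for larger $c$. Since $\phi_j$ is monotone, $\boldsymbol e^{\mathfrak b}\rightsquigarrow\mathbf 1\{p\le t_0\}/t_0$, and its support $A$ has limiting threshold $t_0$.

Because $Q_je_j^{\mathfrak b}\le1$, Lemma A.1(4) shows that $\boldsymbol e^{\mathfrak b}$ is UI. Then $\boldsymbol a(A)$ is UI and $Q_je_j^{\mathfrak b}\rightsquigarrow1$. Finally, $t_e\eta(t_e)<\int_0^1\eta=1$ gives $t_e<t_0$. Hence $\nu=F(t_e)/F(t_0)<1$. ∎

### A.5 Proof of Theorem 4

Let $R$ be the output, let $\sigma=|\mathcal H_0|/m$, and put

$$U=\frac1m\sum_{j\in\mathcal H_0}\mathbb E[a_j(A)],\qquad V=\frac1m\sum_{j\in\mathcal H_0}\mathbb E[s_j],$$

with $\boldsymbol s$ taken after Step 2. We have $U\le\sigma$. By (6), (11) and $\sum_jw_j=(1-\varepsilon)m$,

$$U+V\le1-\varepsilon+\sigma(\varepsilon+\varepsilon^2).\tag{14}$$

The treatment of calibration rounds in Appendix A.1 allows any bounded $h_j\ge0$. It gives $R\supseteq A$ and $\mathrm{FDR}[R]\le\alpha(U+V)$. If $\sigma\le1-\varepsilon$, the right side of (14) is at most one and we are done.

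Now suppose $\sigma>1-\varepsilon$, and let $\xi=(1-\sigma)/(2\varepsilon)\in[0,1/2)$. Outside $G$ we have $R=A$. On $G$, taking $S=\mathcal H_0$ in its definition gives

$$\mathrm{FDP}(R)-\mathrm{FDP}(A)\le1-\mathrm{FDP}(A)\le\frac{(1-\sigma)m}{|A|}\le\frac{\alpha\xi}m\sum_{j\in\mathcal H_0}s_j.$$

By (14), $U+V\le1+\varepsilon^2$. Therefore

$$\frac{\mathrm{FDR}[R]}\alpha\le(1-\xi)U+\xi(U+V)\le\sigma+\xi(1-\sigma+\varepsilon^2)\le\sigma+2\varepsilon\xi=1.$$

For the second assertion, note that $0\le\bar\nu\le1-\varepsilon^2$ when $N$ is large. Step 1 of Appendix A.3 applies, and $\theta_{K-1}\le(1-N^{-4})^{N^5-1}\to0$. So $b_{K-1}$ and $\Lambda$ both tend to $1/\pi_0$. Since $v\ge1/N$, the limit of $\boldsymbol s$ satisfies, for large $N$,

$$(1-\varepsilon)(1-\bar\nu/b_{K-1})\,v\ge\frac{1-\pi_0}{2N}.$$

Thus all but $o_P(m)$ entries of $\boldsymbol s$ exceed $(1-\pi_0)/(3N)$. The sum required in $G$ is $m\{2N^{-2}/(\alpha F(t_0))+o_P(1)\}$. For large $N$, it follows that $\mathbf 1_G\rightsquigarrow1$. Steps 2 and 3 of Appendix A.3 then apply unchanged. ∎

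### A.6 Proof of Proposition 2

Define

$$q(p)=1\wedge\frac{f(t)}{f(p)},\qquad\sigma=\int q\,dF=1-F(t)+tf(t).$$

Fix $\sigma'\in(0,\sigma)$ and let $k=\lfloor\sigma'm\rfloor$. With probability tending to one, $\sum_lq(p_l)\ge k$. On this event, the vector with entries $kq(p_j)/\sum_lq(p_l)$ lies in $[0,1]^m$ and sums to $k$. It is therefore a convex combination of indicator vectors of sets of size $k$. Averaging (7) over these sets and cancelling the common factor gives

$$\frac1{|R|\vee1}\sum_{j\in R}q(p_j)\le\frac\alpha k\sum_{j=1}^mq(p_j)e_{j,k}.\tag{15}$$

The p-values are independent with density $f$, and $qf\le f(t)$. Hence $\mathbb E[q(p_j)e_{j,k}]$ is at most $f(t)$ times the mean of $e_{j,k}$ when $p_j$ is uniform. That mean is at most one. So the right side of (15) has expectation at most $\alpha mf(t)/k$.

Since $q\le1$, with equality above $t$, the left side of (15) is at least the average of $q(p_j)$ over $\{j\in R:p_j\le t\}$. This average converges in probability to $tf(t)/F(t)$. Taking expectations gives $t/F(t)\le\alpha/\sigma'$. Letting $\sigma'\uparrow\sigma$ proves (8).

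Finally, $\sigma=\int_0^1\min\{f,f(t)\}>\pi_0$ for every $t<1$. So (8) fails on $[t^*,1)$. By continuity, it also fails in a neighborhood of $t^*$. ∎

### A.7 Proof of Proposition 3

*(a)* Before a round, all current quantities are functions of $(X,\omega)$, where $\omega$ is a random seed independent of $X$. Under $H_j$, this pair and the $B$ resampled pairs are i.i.d. given $S_j$.

Let $\mathcal G_j$ be the $\sigma$-field of events that are symmetric in these $B+1$ pairs. Given $\mathcal G_j$, the observed pair is uniform among them. Thus $\widehat Q_j$ is integration against the exact conditional law of $(X,\omega)$ given $\mathcal G_j$.

The objects $\beta_j$ and $I_j$ are $\mathcal G_j$-measurable. The term $d_j$ involves the resamples of other hypotheses, but it cancels in (11). So Appendix A.1 and the first part of Appendix A.5 apply with $\mathcal G_j$ in place of $S_j$.

For (2), the set $\{c>0:\widehat\phi_j(c)\le0\}$ is a $\mathcal G_j$-measurable interval containing $(0,1]$. Monotone convergence gives $\mathbb E[e_j^{\mathfrak b}\mid\mathcal G_j]\le\mathbb E[e_j\mid\mathcal G_j]$. For $j\in\mathcal R(\boldsymbol e)$ we have $\tau_j/e_j\le1$, so $\boldsymbol e^{\mathfrak b}\ge\boldsymbol a(\mathcal R(\boldsymbol e))$.

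*(b)* In Definition 1, evaluate all statistics with an independent seed, and let $Q_j$ also integrate over the seed. Lemma A.1 is unchanged. We need two further facts about a UI family $g\rightsquigarrow\varphi$.

First, $\widehat Q_jg_j\rightsquigarrow\int_0^1\varphi$. Indeed, the observed term in (9) contributes $O_P(1/B)$. The average of $g_J\wedge M$ over the resamples has conditional variance at most $M^2/B$. The remainder has conditional mean at most $Q_J[(g_J-M)_+]$. So $\widehat Q_Jg_J-Q_Jg_J\to0$ in probability.

Second, $\widehat Q_jg_j$ is UI, because Jensen's inequality gives $Q_j[(\widehat Q_jg_j-M)_+]\le Q_j[(g_j-M)_+]$.

The argument of part (a), applied to data drawn from $Q_j(x,\cdot)$, gives $Q_je_j^{\mathfrak b}\le1$. Appendix A.4 therefore shows that the Monte-Carlo $\boldsymbol e^{\mathfrak b}$ is UI and has the same limit as before. Every family to which Appendix A.3 applies $Q_j$ is then UI and has a limit. The two facts allow $\widehat Q_j$ to replace $Q_j$ throughout. ∎

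### A.8 Proof of Corollary 1

Write $t=\bar\Phi(z)$. Then $F(t)=\pi_0\bar\Phi(z)+(1-\pi_0)\bar\Phi(z-\Delta)$ and $\eta(t)=\exp(\zeta z-\zeta^2/2)$. The density $f$ decreases strictly from $\infty$ to $\pi_0$, so $t^*>0$. Let $C$ bound $\|\Sigma\|_{\mathrm{op}}$, so that $\sum_k\Sigma_{jk}^2\le C^2$ for each $j$.

*Step 1: Assumption 1.* Part (b) is immediate from (10). The maximal correlation of a Gaussian pair is the absolute value of its correlation. Hence any average $m^{-1}\sum_j\mathbf 1\{Z_j\in B_j\}$ has variance at most $m^{-2}\sum_{j,k}|\Sigma_{jk}|\le C/\sqrt m$. This proves (c), and (a) for $i=0$.

Let $\lambda=\sqrt{\log m}$ and $\mathcal B_r=\{z:\|z-Z\|_2\le r\lambda\}$. We work on the event $\|Z\|_\infty\le3\lambda$, whose probability tends to one. A move (10) with $|Y|\le3\lambda$ maps $\mathcal B_r$ into $\mathcal B_{r+C(r+6)}$, and $\mathbb P(|Y|>3\lambda)\le m^{-4}$ for large $m$. So each $X_i$ lies in some fixed $\mathcal B_r$ with probability tending to one. Also,

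$$\#\{k:|z_k-Z_k|>\delta\}\le r^2\lambda^2/\delta^2\qquad\text{for }z\in\mathcal B_r.\tag{16}$$

This proves (a) for all $i$.

The continuous function $\eta F$ tends to zero at both ends of $(0,1)$ and has countably many local maximum values. Exclude the $\alpha$ for which $1/\alpha$ is such a value, and let $D=\max\eta F$. If $\alpha D>1$, Proposition 1 applies.

It remains to treat $\alpha D<1$, where we show that $\boldsymbol e^{\mathfrak b}$ is regular with $t_0=0$. Each claim below holds for every fixed $r$, uniformly over $\mathcal B_r$, with probability tending to one.

*Step 2: e-BH rejects nothing on $\mathcal B_r$.* Let $n(x)=\#\{j:e_j(Z)\ge x\}$. We have

$$\sup_{x>0}\frac{x\,n(x)}m\le D+o_P(1).$$

For $x\le M$ this follows from uniform convergence of the empirical distribution. For $x>M$, the ratio is at most $(Mm)^{-1}\sum_je_j^2$, whose mean is $O(1/M)$.

On $\mathcal B_r$, all e-values are at most $\exp\{\zeta(3+r)\lambda\}=m^{o(1)}$. So if e-BH makes $k\ge1$ rejections there, then $k\ge\sqrt m$. By (16),

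$$k-r^2\lambda^2/\delta^2\le n\Big(\frac{m\exp(-\zeta\delta)}{\alpha k}\Big)\le\alpha k\exp(\zeta\delta)\{D+o_P(1)\}.$$

This is impossible when $\delta$ is small.

*Step 3: the form of $\boldsymbol e^{\mathfrak b}$.* Apply Step 2 with a larger radius. At $z\in\mathcal B_r$ we have $\tau_j=m/\alpha$, and the same holds at every resample with $|Y|\le3\lambda$. Since $Q_je_j=1$,

$$\Big|\phi_j(\tau_j/e_j)+1-\frac m\alpha p_j\Big|\le\frac m\alpha m^{-4}.$$

Hence, on $\mathcal B_r$, $e_j^{\mathfrak b}=(m/\alpha)\mathbf 1\{j\in A\}$ and

$$\{j:p_j\le\alpha/m-m^{-4}\}\subseteq A\subseteq\{j:p_j\le\alpha/m+m^{-4}\}.\tag{17}$$

So $A$ has limiting threshold zero. Using (17) with a larger radius gives $Q_je_j^{\mathfrak b}=1+O(m^{-3})$ on $\mathcal B_r$.

*Step 4: $A$ is large.* Put $u=\sqrt2\lambda-\Delta/2$ and $W=\#\{k\notin\mathcal H_0:Z_k-\Delta\ge u\}$. The Gaussian tail asymptotics give

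$$\mathbb EW=\exp\{(\Delta/\sqrt2+o(1))\lambda\},$$

and $\bar\Phi(u)\ge1/m$ for large $m$.

For each $j$, at most $C^2\lambda^6$ indices $k$ have $|\Sigma_{jk}|>\lambda^{-3}$. These pairs contribute at most $C^2\lambda^6\,\mathbb EW$ to $\operatorname{Var}W$. For any other pair, the centered joint density on $[u,3\lambda]^2$ is $1+O(1/\lambda)$ times the product density. Its covariance term is thus at most $O(1/\lambda)\bar\Phi(u)^2+2m^{-4}$.

It follows that $\operatorname{Var}W=o((\mathbb EW)^2)$, so $W/\mathbb EW\to1$ in probability. Since $\bar\Phi(\sqrt2\lambda)=o(1/m)$, (16) and (17) give

$$\inf_{z\in\mathcal B_r}|A(z)|\ge W-4r^2\lambda^2/\Delta^2\to\infty.$$

On these balls, $a_j(A)=e_j^{\mathfrak b}/|A|$. Resamples with $|Y|>3\lambda$ contribute at most $m^{-3}/\alpha$ to $Q_ja_j(A)$. Therefore $Q_ja_j(A)\rightsquigarrow0$, and $\boldsymbol a(A)$ is UI. The input is regular with $\nu=0$, and Theorem 3 applies. ∎

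### A.9 Proof of Corollary 2

Under $Q_j$, the statistic $p_j$ is the upper-tail probability of a draw from a discrete distribution, so it is superuniform. The scores are almost surely distinct, so the atoms of this distribution are $O(1/n)$. This gives Assumption 1(b).

By the law of large numbers and monotonicity, the weighted empirical survival function of the calibration scores converges to $T$ uniformly in probability. Hence $\max_j|p_j-T(V_{n+j})|\to0$ in probability. The variables $T(V_{n+j})$ are independent, uniform for inliers, and have density $f_1$ for outliers. This gives (c), and (a) for $i=0$.

A draw from $Q_j$ exchanges test unit $j$ with at most one calibration unit, so it changes every other p-value by $O(1/n)$. This gives (a) for all $i$.

Finally, $t\eta(t)\le1$ for all $t$, and $\eta(t)F(t)>1/\alpha$ for some $t$. For this $t$ we have $t<\alpha F(t)$, so $t^*>0$. Proposition 1 and Theorem 3 now apply. ∎
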